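\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{A Sharp Spectral Threshold for Sampling Potts Models\\
using Auxiliary Gaussian Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
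\maketitle

\begin{abstract}
The spins of a $q$-state Potts model become independent after conditioning on an
auxiliary Gaussian variable, which leads to a simple block Gibbs sampler. For
general couplings of both signs, the known spectral criteria for fast mixing stop
at an inverse temperature of order one, whereas the mean-field model mixes fast up
to its spinodal point $\beta_u(q)\sim\log q$. In this paper, we close this gap up
to a constant factor for all coupling matrices, and exactly for those whose
negative eigenvalues are small. If
$\beta(\lambda_{\max}-\lambda_{\min})\le(1-\eps)\beta_u(q)$ and
$\beta|\lambda_{\min}|\le c(\eps)\log q$, we show that the auxiliary variable
satisfies a log-Sobolev inequality with constant $\eps^2/40$, for every number of
spins $n$ and every $q$, although its law need not be log-concave. As a result,
the auxiliary Gaussian sampler mixes in $O(\log n)$ iterations and the heat bath
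in $O(n\log n)$ updates. For the Potts spin glass, this identifies $\log q$ as the
order of the inverse temperature at which fast mixing ends. The proof studies the
measure that violates the log-Sobolev inequality the most, and uses the fact that
this measure itself satisfies the inequality.
\end{abstract}

\noindent{\bf Keywords:} Potts models, spin glasses, Gibbs sampling, mixing time,
log-Sobolev inequality

\section{Introduction}\label{sec:intro}

Fix integers $q\ge2$ and $n\ge1$, an inverse temperature $\beta>0$, and a
symmetric $n\times n$ matrix $A$ with zero diagonal. The Potts model with coupling
matrix $A$ is the distribution
\begin{equation}\label{eq:potts}
 \pi(x)\propto\exp\Big(\frac\beta2\sum_{i,j=1}^nA_{ij}1\{x_i=x_j\}\Big),
 \qquad x\in[q]^n .
\end{equation}
The entries of $A$ may have either sign, as they do in the Hopfield and
Sherrington--Kirkpatrick (SK) models. We write $\lambda_{\max}\ge0\ge\lambda_{\min}$
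for the extreme eigenvalues of $A$.

The auxiliary Gaussian (AG) sampler goes back to \citet{MS}. It alternates between
the spins and a Gaussian variable that decouples them, built from the positive
semidefinite matrix $B=\beta(A+\lambda\,\Id)$ with $\lambda\ge|\lambda_{\min}|$.
\citet{MZM} gave an efficient version for Potts models and proved that it mixes in
$O(\log n)$ iterations if $\max_j\sum_i|B_{ij}|<4/q$. They also raised the problem
of understanding the geometry of the marginal law of the auxiliary variable.

Their condition ignores cancellations between couplings, and it deteriorates as $q$
grows. On the complete graph, by contrast, additional states help. There the heat
bath is fast up to the uniqueness threshold, or spinodal point,
\begin{equation}\label{eq:betau}
 \beta_u(q):=\inf_{0<s<1}\frac1s\log\frac{1+(q-1)s}{1-s},
\end{equation}
and exponentially slow beyond it \citep{Cuff}. One has $\beta_u(2)=2$,
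$\beta_u(3)\approx2.746$, and $\beta_u(q)\sim\log q$.

Cancellations are captured by conditions on the operator norm $\|B\|$. The argument
of \citet{BB} applies when $\|B\|<2$, because the auxiliary variable is then
strongly log-concave. Stochastic localization gives related results
\citep{EKZ,AJKPV,CE}, with a better constant for some matrices \citep{AKV}. The
threshold $2$ is sharp for the Ising model. It also limits every condition on
$\|B\|$ that allows arbitrary external fields, whatever the value of $q$, since a
field can suppress all but two states. Results that do improve with $q$ rely on the
absolute values of the couplings or on a particular geometry. See \citet{BGP} for
ferromagnets of bounded degree, and \citet{BGPZ} for sharp thresholds for
ferromagnets on random regular graphs and lattices. For continuous spins on
complete graphs and good expanders, \citet{BBD} obtain log-Sobolev inequalities
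from a condition on the mean-field free energy.

Our first contribution is to show that $\beta_u(q)$ is a threshold for general
coupling matrices. If $\|B\|\le(1-\eps)\beta_u(q)$ and the diagonal of $B$ is at
most $c(\eps)\log q$, then the AG sampler and the heat bath mix fast from every
initial state (Theorem~\ref{thm:mix}). Nothing is assumed about the signs, the
sparsity, the rank or the eigenvectors of $A$. In particular, every Potts model
with $\beta\|A\|\le c_0\log q$ mixes fast, where $c_0$ is universal. The threshold
$\beta_u(q)$ is attained by the complete graph, and the order $\log q$ is attained
by the SK model (Theorem~\ref{thm:lower}).

Our second contribution concerns the geometry of the auxiliary variable. In the
same regime, its law satisfies a log-Sobolev inequality whose constant depends on
neither $n$ nor $q$ (Theorem~\ref{thm:lsi}). The difficulty is that convexity fails
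at a given site only rarely, but may still fail at a positive fraction of the sites
in a typical sample. A bound on $\|B\|$ provides no notion of distance with which
to isolate these sites from one another.

We get around this by studying a minimizer of the log-Sobolev deficit. Applying a
Bochner-type identity to such a minimizer is an idea of \citet{Rot81,Rot86}. We
also use that the minimizer satisfies the very inequality under investigation. The
analogous property of strong data processing inequalities follows from their
description by convex envelopes \citep{AGKN}. Here it makes non-convexity rare at
every site whose mean field is small. The remaining sites are few, and we control
them using \eqref{eq:betau} and one step of the AG sampler.

\section{The Auxiliary Gaussian Variable}\label{sec:ag}

In this section, we describe the sampler in centered and whitened coordinates, and
then turn to the marginal law of the auxiliary variable.

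\subsection{The block Gibbs sampler}

Let $u=(1/q,\dots,1/q)$ and $\cH=\{v\in\mathbb R^q:\sum_\ell v_\ell=0\}$. We encode
$x\in[q]^n$ by $y=y(x)\in\cH^n$, where $y_i=e_{x_i}-u$. An $n\times n$ matrix acts
on $\cH^n$ by $(Bv)_i=\sum_jB_{ij}v_j$. The Euclidean and maximum norms are
denoted by $|\cdot|$ and $|\cdot|_\infty$. For $v\in\cH$, set
\[
 \psi(v)=\log\sum_\ell e^{v_\ell},\qquad p_\ell(v)=e^{v_\ell-\psi(v)},\qquad
 \phi(v)=\nabla\psi(v)=p(v)-u,\qquad \Gamma(v)=\nabla^2\psi(v),
\]
with derivatives taken in $\cH$. On $\cH^n$, the maps $\phi$ and $\Gamma$ are
applied block by block.

Let $B$ be any positive semidefinite matrix that agrees with $\beta A$ off the
diagonal, and let $R=B^{1/2}$. Then $\pi(x)\propto\exp(|Ry|^2/2)$. Given $X\sim\pi$,
define
\begin{equation}\label{eq:W}
 W=Ry(X)+G,\qquad G\text{ standard Gaussian on }\cH^n .
\end{equation}
The joint density of $(X,W)$ is proportional to $\exp(-|w|^2/2+\ip{Rw}{y})$.
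Hence, given $W=w$, the spins are independent and $X_i$ has law $p(h_i)$, where
$h=Rw$. One iteration of the \emph{AG sampler} draws $W$ given $X$ and then $X$
given $W$. For invertible $B$ this is the regular sampler of \citet{MZM}, without
their optional permutation of the states. For singular $B$ it is their low-rank
sampler with all positive eigenvalues retained. One update of the \emph{heat bath}
resamples a uniformly chosen spin given the others.

\subsection{The marginal law of the auxiliary variable}

The law $\mu=\mu_B$ of $W$ has density proportional to $e^{-V}$, where, with $h=Rw$,
\begin{equation}\label{eq:V}
 V(w)=\frac{|w|^2}2-\sum_{i=1}^n\psi(h_i),\qquad
 \nabla V=w-R\phi(h),\qquad \nabla^2V=\Id-R\,\Gamma(h)R .
\end{equation}
Since $\sup_v\|\Gamma(v)\|=1/2$ for every $q$, the measure $\mu$ is not log-concave
when $B$ is invertible and $\|B\|>2$. It is invariant under permutations of the $q$
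states, and so
\begin{equation}\label{eq:centered}
 \E_\mu w=0,\qquad \E_\mu\phi(Rw)=0 .
\end{equation}
This is the property that an external field would destroy.

Write $\Ent(F)=\E F\log F-\E F\log\E F$. A probability measure $\mu$ satisfies the
\emph{log-Sobolev inequality} $\LSI(\gamma)$ if
$\Ent_\mu(g^2)\le(2/\gamma)\E_\mu|\nabla g|^2$ for all $g\in C_c^\infty$, and hence
for all $g\in H^1(\mu)$. Equivalently, for every probability measure $\rho$,
\[
 2\gamma\,\KL(\rho|\mu)\le I(\rho|\mu):=\E_\rho\Big|\nabla\log\frac{d\rho}{d\mu}\Big|^2 .
\]

\section{Analysis of the Mixing Time}\label{sec:results}

Let $\tmix(\alpha)$ be the first time at which a chain is within total variation
distance $\alpha$ of $\pi$ from every initial state. The proofs of the results
below are in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\begin{theorem}\label{thm:mix}
For every $\eps\in(0,1)$ there is $c(\eps)>0$ such that the following holds for all
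$q\ge2$ and $n\ge1$. Suppose that
\begin{equation}\label{eq:cond}
 \|B\|\le(1-\eps)\beta_u(q),\qquad \max_iB_{ii}\le c(\eps)\log q,
\end{equation}
and let $\Lambda=100\,\eps^{-2}\log q$. Then an iteration of the AG sampler
contracts $\KL(\cdot|\pi)$ by the factor $1-1/\Lambda$, and an update of the heat
bath contracts it by the factor $1-1/(n\Lambda)$. For every $\alpha\in(0,1)$,
\[
 \tmix^{\mathrm{AG}}(\alpha)\le\Big\lceil\Lambda\log\frac{2n\log q}{\alpha^2}\Big\rceil,
 \qquad
 \tmix^{\mathrm{HB}}(\alpha)\le\Big\lceil n\Lambda\log\frac{2n\log q}{\alpha^2}\Big\rceil .
\]
\end{theorem}

\begin{remark}\label{rem:examples}
For $B=\beta(A+|\lambda_{\min}|\Id)$ we have
$\|B\|=\beta(\lambda_{\max}-\lambda_{\min})$ and $B_{ii}=\beta|\lambda_{\min}|$.
Since $\log q\le\beta_u(q)\le4\log q$ (Lemma~\ref{lem:spinodal}), the theorem covers
the following models.
\begin{itemize}
\item \emph{Arbitrary couplings.} Condition \eqref{eq:cond} holds with $\eps=1/2$
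whenever $\beta\|A\|\le c_0\log q$, where $c_0=\min\{1/4,c(1/2)\}$.
\item \emph{Couplings with small negative spectrum.} If $\lambda_{\max}\le1$ and
$\beta<\beta_u(q)$, it suffices that $|\lambda_{\min}|$ be smaller than a constant
depending only on $\beta/\beta_u(q)$. After normalization, this includes the whole
class $\lambda_{\max}=O(1)$, $\lambda_{\min}=o(1)$ for which \citet{MZM} designed
their low-rank sampler. For every $q\ge3$, it goes beyond the log-concave range.
\item \emph{Hopfield models.} With $m\le an$ Rademacher patterns $\eta$, where
$a\le1$, take $B=\beta\eta'\eta/n$. Then $B_{ii}\le\beta a$ and
$\|B\|\le\beta(1+\sqrt a)^2+o_P(1)$. Every $\beta<\beta_u(q)$ is therefore covered
once $a$ is a small enough constant.
\end{itemize}
\end{remark}

The next theorem shows that the first condition in \eqref{eq:cond} cannot be
relaxed, and that its order in $q$ is also the correct one for a spin glass. Let
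$N_\ell$ be the number of spins in state $\ell$.

\begin{theorem}\label{thm:lower}
Fix $q$ and $\beta$, and let $n\to\infty$.
\begin{itemize}
\item[(a)] In the Curie--Weiss model, where $A_{ij}=1/n$ for $i\ne j$, we have
$\tmix^{\mathrm{AG}}(1/4)\ge e^{\Omega(n)}$ if $\beta>\beta_u(q)$.
\item[(b)] In the SK model, where the $A_{ij}$, $i<j$, are independent $N(0,1/n)$,
take $B=\beta(A+|\lambda_{\min}|\Id)$. The following hold with probability tending
to one. If $\beta\le(c_0/3)\log q$, then $\tmix^{\mathrm{AG}}(1/4)=O(\log n)$ and
$\Var_\pi N_1=O(n)$. If $q\ge700$ and $\beta\ge9\log q$, then
$\tmix^{\mathrm{AG}}(1/4)=\Omega(n)$ and $\Var_\pi N_1=\Omega(n^2)$.
\end{itemize}
\end{theorem}

\begin{remark}
By part (b), the proportions $N_\ell/n$ in the SK model concentrate at $1/q$ up to
$\beta$ of order $\log q$, and for large $q$ no further. This property is known as
color symmetry. \citet{Kim} proved it up to $\beta$ of order $\sqrt{\log q}$, and
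\citet{Mourrat} showed that it can fail. The negative half of (b) is an elementary
energy comparison in the spirit of the latter work.
\end{remark}

Theorem~\ref{thm:mix} is deduced from the following statement, which is our main
result.

\begin{theorem}\label{thm:lsi}
For every $\eps\in(0,1)$ there is $c(\eps)>0$ such that, for all $q\ge2$, $n\ge1$
and positive semidefinite $B$ satisfying \eqref{eq:cond}, the measure $\mu_B$
satisfies $\LSI(\eps^2/40)$.
\end{theorem}

In particular, the Langevin diffusion for $\mu_B$ converges in relative entropy at
rate $\eps^2/20$, uniformly in $n$ and $q$.

\section{Proofs of Theorems \ref{thm:mix} and \ref{thm:lower}}\label{sec:proof1}

Throughout this section, we take Theorem~\ref{thm:lsi} for granted.

\subsection{Proof of Theorem \ref{thm:mix}}

We pass from $\mu$ to $\pi$ by a standard two-scale decomposition of the entropy;
compare \citet{BB} and \citet{CE}.

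\begin{lemma}\label{lem:transfer}
If $\mu_B$ satisfies $\LSI(\gamma)$ and $\Lambda\ge1+\|B\|/(2\gamma)$, then every
$F:[q]^n\to[0,\infty)$ satisfies
\[
 \Ent_\pi F\le\Lambda\,\E\Ent(F\mid W)\le\Lambda\sum_{i=1}^n\E\Ent(F\mid X_{-i}).
\]
\end{lemma}

\begin{proof}
Assume $\E_\pi F=1$ and let $f(w)=\E[F\mid W=w]$, so that
\begin{equation}\label{eq:chain}
 \Ent_\pi F=\E\Ent(F\mid W)+\Ent_\mu f .
\end{equation}
Let $\pi_w$ be the product law of $X$ given $W=w$, and let $r_i$ be the marginals of
$F\pi_w/f(w)$. Then $\nabla\log f=Rv$ with $v_i=r_i-p(h_i)$. As $v_i$ has zero sum,
Pinsker's inequality gives
$|v_i|^2\le\frac12(\sum_\ell|v_{i\ell}|)^2\le\KL(r_i|p(h_i))$. Relative entropy with
respect to a product measure is superadditive, so
$I(f\mu|\mu)\le\|B\|\,\E\Ent(F\mid W)$. The first inequality now follows from
$\LSI(\gamma)$ and \eqref{eq:chain}. The second follows from tensorization of
entropy under $\pi_w$ and from $\E\Ent(F\mid X_{-i},W)\le\E\Ent(F\mid X_{-i})$.
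\end{proof}

With $\gamma=\eps^2/40$ and $\|B\|\le4\log q$, the lemma applies with
$\Lambda=100\,\eps^{-2}\log q$. Start the chains from $F\pi$. By data processing and
\eqref{eq:chain}, the divergence after one AG iteration is at most
$\Ent_\mu f\le(1-1/\Lambda)\Ent_\pi F$. By convexity, the divergence after one heat
bath update is at most
\[
 \Ent_\pi F-\frac1n\sum_i\E\Ent(F\mid X_{-i})\le\Big(1-\frac1{n\Lambda}\Big)\Ent_\pi F .
\]
Finally, $-\log\pi(x)\le n\log q+n\|B\|/2\le3n\log q$ for all $x$, and Pinsker's
inequality gives the mixing times. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Both chains are reversible with nonnegative spectrum. Their Dirichlet forms are
$\E\Var(F\mid W)$ and $n^{-1}\sum_i\E\Var(F\mid X_{-i})$. Tensorization of variance
under $\pi_w$ shows that their relaxation times satisfy
$\trel^{\mathrm{HB}}\le n\,\trel^{\mathrm{AG}}$. We also use the bounds
$(\trel-1)\log2\le\tmix(1/4)\le\lceil\trel\log(4/\min_x\pi(x))\rceil$
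\citep[Chapter 12]{LP}.

For $\beta>\beta_u(q)$, the heat bath for the Curie--Weiss model has mixing time
$e^{\Omega(n)}$. This is proved by \citet{Cuff} for $q\ge3$, with an inverse
temperature equal to half of ours, and in \citet[Chapter 15]{LP} for $q=2$. Since
$-\log\min_x\pi(x)=O(n)$, part (a) follows.

In part (b), $\|A\|\to2$ in probability. If $\beta\le(c_0/3)\log q$, then
Remark~\ref{rem:examples} applies. Linearizing Lemma~\ref{lem:transfer} around $F=1$
gives $\Var_\pi N_1\le\Lambda\,\E\Var(N_1\mid W)\le\Lambda n/4$.

Now let $q\ge700$ and $\beta\ge9\log q$, and put
$H(x)=\sum_{i<j}A_{ij}1\{x_i=x_j\}$. Choose $x_1,x_2,\dots\in\{1,2\}$ greedily. Step
$j$ adds $\frac12\sum_{i<j}A_{ij}+\frac12|\sum_{i<j}(-1)^{x_i}A_{ij}|$ to $H$, and the
sums inside the absolute values are independent $N(0,(j-1)/n)$. Thus
$H(x)/n\to\frac13\sqrt{2/\pi}>\frac14$ in probability for this configuration.

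Let $r=1/(100\log q)$, which exceeds $1/q$, and let
$\Omega_0=\{x:\max_\ell N_\ell\le rn\}$. For $x\in\Omega_0$, the Gaussian variable
$H(x)$ has variance at most $rn/2$. Hence $\max_{\Omega_0}H\le n/8$ except with
probability $q^ne^{-n/(64r)}=o(1)$. It follows that
$\pi(\Omega_0)\le q^ne^{-\beta n/8}=o(1)$ with high probability. By the symmetry
between states, $\Var_\pi N_1\ge(1-o(1))(r-1/q)^2n^2/q$. The test function $N_1$
then gives $\trel^{\mathrm{AG}}=\Omega(n)$. \qed

\section{Proof of Theorem \ref{thm:lsi}}\label{sec:proof2}

Fix $\eps\in(0,1)$ and write
\[
 \gamma=\eps^2/40,\qquad L=\log q,\qquad \tau=(1-\eps)\beta_u(q),\qquad K=1+\tau .
\]
The heart of the proof is that a weak log-Sobolev inequality improves itself.

\begin{proposition}\label{prop:boot}
There is $c(\eps)>0$ such that, if $B$ satisfies \eqref{eq:cond} and $\mu_B$
satisfies $\LSI(\gamma/32)$, then $\mu_B$ satisfies $\LSI(\gamma)$.
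\end{proposition}

We argue by contradiction, in four steps. Section~\ref{sec:setting} extracts an
extremal measure $\rho$ from a counterexample. Section~\ref{sec:mean} bounds the
mean of $\rho$, and this is where the value $\beta_u(q)$ matters.
Section~\ref{sec:fluct} shows that the relative score of $\rho$ cannot concentrate on
the rare events where convexity fails. Section~\ref{sec:entropy} uses this to bound
the relative entropy of $\rho$ after centering. In Section~\ref{sec:end} we reach the
contradiction, and obtain the theorem by increasing $B$ from zero in small steps.

\subsection{Notation and preliminary lemmas}

For a random vector $\zeta$, let $\|\zeta\|_k=(\E|\zeta|^k)^{1/k}$. Let
$e_{i\ell}\in\cH^n$ have $i$th block $e_\ell-u$ and all other blocks zero. Then
$\ip{e_{i\ell}}{h}=h_{i\ell}$ and $\sum_{i,\ell}e_{i\ell}e_{i\ell}'=\Id$. The map
$w\mapsto(Rw)_i$ has operator norm $\sqrt{B_{ii}}$.

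We use three classical properties of a measure $\nu$ satisfying $\LSI(\gamma')$:
\begin{align}
 \log\E_\nu e^{f-\E_\nu f}&\le\mathrm{Lip}(f)^2/(2\gamma'),\label{eq:herbst}\\
 \|f-\E_\nu f\|_k&\le\sqrt{k/\gamma'}\,\|\nabla f\|_k\qquad(k\ge2),\label{eq:AS}\\
 W_2(\nu',\nu)^2&\le(2/\gamma')\KL(\nu'|\nu)\le I(\nu'|\nu)/\gamma'^2 .\label{eq:OV}
\end{align}
Here $W_2$ is the quadratic Wasserstein distance. These are due to Herbst
\citep[see][Section 5.4]{BGL}, \citet{AStr} and \citet{OV}, respectively.

The quadratic form of $\Gamma(v)$ is the variance under $p(v)$, and its derivative is
the third cumulant. This gives, for $v,v'\in\cH$,
\begin{equation}\label{eq:Gamma}
\begin{gathered}
 \Gamma(0)=\Id/q,\qquad 0\preceq\Gamma(v)\preceq|p(v)|_\infty\Id,\qquad
 p_\ell(v)\le e^{v_\ell}/q,\\
 \|\Gamma(v)-\Gamma(v')\|\le|v-v'|,\qquad
 \|\Gamma(v)-\Gamma(0)\|\le(e^{2|v|_\infty}-1)/q .
\end{gathered}
\end{equation}
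The third statement is Jensen's inequality. The last holds because
$|\log(qp_\ell(v))|\le2|v|_\infty$ and the variance
$\min_a\sum_\ell p_\ell(k_\ell-a)^2$ is monotone in the weights. If $\|B\|\le\tau$,
then $\|\nabla^2V\|\le K$.

The next three lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:spinodal}
\begin{itemize}
\item[(a)] We have $L\le\beta_u(q)\le\min\{q,4L\}$, and $\beta_u(q)/L\to1$ as
$q\to\infty$.
\item[(b)] There is $\delta_0=\delta_0(\eps)>0$ such that, for all $q\ge2$ and all
$v,k\in\cH$ with $|v|_\infty\le\delta_0L$,
\[
 \tau\,|\phi(v+k)-\phi(v)|\le(1-\eps/2)\,|k| .
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:extremal}
Suppose that $\mu=\mu_B$ does not satisfy $\LSI(\gamma)$. Then there is a probability
measure $\rho=e^{-U}dw$, with $U$ smooth, such that
\begin{itemize}
\item[(a)] $0<I(\rho|\mu)<2\gamma\,\KL(\rho|\mu)<\infty$;
\item[(b)] $\rho$ satisfies $\LSI(\gamma)$;
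\item[(c)] $\frac12|\nabla U|^2-\Delta U-\gamma U$ differs by a constant from
$Q:=\frac12|\nabla V|^2-\Delta V-\gamma V$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:perturb}
If $\nu$ satisfies $\LSI(\gamma)$ and $\nu'=e^{f}\nu$ is a probability measure with
$\mathrm{Lip}(f)^2\le\gamma/9$, then $\nu'$ satisfies $\LSI(\gamma/32)$.
\end{lemma}

\subsection{An extremal counterexample}\label{sec:setting}

Suppose that Proposition~\ref{prop:boot} is false. Then there is a sequence of
instances $(q,n,B)$ with $\|B\|\le\tau$ and $\max_iB_{ii}/L\to0$, in each of which
$\mu$ satisfies $\LSI(\gamma/32)$ but not $\LSI(\gamma)$. In particular, $B\ne0$.
Passing to a subsequence, we are in one of two cases.
\begin{itemize}
\item[] \emph{Case 1:} $q$ is constant. We set $b=\max_iB_{ii}$.
\item[] \emph{Case 2:} $q\to\infty$. We set $b=\max\{1,\max_iB_{ii}\}$.
\end{itemize}
Until Section~\ref{sec:end}, asymptotic notation refers to this sequence,
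inequalities are asserted for all but finitely many of its terms, and $C$ denotes a
constant depending only on $\eps$. Define
\[
 \delta=(b/L)^{1/4},\qquad \kappa=2q\exp\Big(-\frac{\gamma L}{64\delta^2}\Big),\qquad
 \eta=\frac{q^{4\delta}-1}{q}+\sqrt{2\kappa}.
\]
In both cases $\delta\to0$, $\log(1/\kappa)/L\to\infty$ and $\tau\eta\to0$. In Case 2,
we also have $\eta\le q^{-1+o(1)}$, and each of $K$, $e^b$ and $1/\delta$ is
$q^{o(1)}$.

Let $\rho$ be given by Lemma~\ref{lem:extremal}, and from now on let $w\sim\rho$. Put
$\bar w=\E w$ and $\tilde w=w-\bar w$, and let $\tilde\rho$ be the law of $\tilde w$.
Let $h,\bar h,\tilde h$ be the images of $w,\bar w,\tilde w$ under $R$. The scores of
$\rho$ and $\tilde\rho$ relative to $\mu$ are
\[
 \theta=\nabla V(w)-\nabla U(w),\qquad \tilde\theta=\nabla V(\tilde w)-\nabla U(w).
\]
Thus $I:=I(\rho|\mu)=\|\theta\|_2^2$ and $I(\tilde\rho|\mu)=\|\tilde\theta\|_2^2$. We
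write $\bar\theta=\E\theta$. Nothing is known about the size of $n$ or of $I$, so every
error term must be bounded by a multiple of $I$.

By Lemma~\ref{lem:extremal}(b), \eqref{eq:herbst} and a union bound over the states,
\begin{equation}\label{eq:rare}
 \Prob(\mathcal A_i)\le\kappa\quad\text{for every }i,\qquad\text{where }
 \mathcal A_i=\{|\tilde h_i|_\infty>\delta L\}.
\end{equation}
By \eqref{eq:centered} and $\LSI(\gamma/32)$, we likewise have
$\Prob(|(Rw')_i|_\infty>\delta L)\le\kappa$ for $w'\sim\mu$.

We will integrate by parts under $\rho$. The measure $\rho$ has all moments and
$\nabla U\in L^2(\rho)$, so $\E[f\nabla U]=\E\nabla f$ for $f\in H^1(\rho)$. In
particular, $\E\nabla U=0$. Let $\cL=\Delta-\nabla U\cdot\nabla$. If $f$ is smooth and
$f,\cL f\in L^2(\rho)$, then $f\in H^1(\rho)$ and $-\E[g\cL f]=\E\ip{\nabla f}{\nabla g}$
for $g\in H^1(\rho)$. This follows by letting a cutoff $\chi$ increase to one in the
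bound $\E\chi^2|\nabla f|^2\le2|\E\chi^2f\cL f|+4\E f^2|\nabla\chi|^2$.

Differentiating Lemma~\ref{lem:extremal}(c) gives the first equation below. The second
follows by subtracting it from
$(-\cL-\gamma)\nabla V=\nabla Q-\nabla^2V\,\theta$:
\begin{equation}\label{eq:EL}
 (-\cL-\gamma)\nabla U=\nabla Q,\qquad (-\cL+1-\gamma)\,\theta=R\,\Gamma(h)R\,\theta .
\end{equation}
Since $\nabla Q$ and $\nabla^2Q$ grow at most linearly, $\nabla U$ and $\theta$ lie in
$H^1(\rho)$.

\subsection{The mean of the extremal measure}\label{sec:mean}

Let $D=\phi(h)-\phi(\tilde h)$ and $m=\E\phi(\tilde h)$. By \eqref{eq:V}, we have
$\tilde\theta=\theta-\bar w+RD$ and $\E\tilde\theta=-Rm$. Therefore
\begin{equation}\label{eq:identities}
 \bar w=\bar\theta+R\,\E D+Rm,\qquad
 \tilde\theta=(\theta-\bar\theta)+R(D-\E D)-Rm .
\end{equation}

\begin{proposition}\label{prop:mean}
We have $|m|\le C\eta\sqrt{\tau I}$, and so $|Rm|=o(\sqrt I)$. Moreover,
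\[
 |\bar w|\le\frac3\eps\sqrt I,\qquad \|\tilde\theta\|_2\le\frac5\eps\sqrt I,\qquad
 \KL(\rho|\mu)\le\KL(\tilde\rho|\mu)+\frac{5}{\eps^2}I .
\]
\end{proposition}

\begin{proof}
Since $\mu$ is centered, \eqref{eq:OV} gives
$W_2(\tilde\rho,\mu)\le W_2(\rho,\mu)\le C\sqrt I$. Couple $\tilde w$ optimally with
$w'\sim\mu$ and let $h'=Rw'$. By \eqref{eq:centered},
\[
 m_i=\E\big[\phi(\tilde h_i)-\phi(h_i')-\Gamma(0)(\tilde h_i-h_i')\big].
\]
Except with probability $2\kappa$, the segment from $h_i'$ to $\tilde h_i$ lies in
$\{|v|_\infty\le\delta L\}$. Also, $\|\Gamma(v)-\Gamma(0)\|\le1$ for all $v$. Hence
\eqref{eq:Gamma} and the Cauchy--Schwarz inequality give
$|m_i|\le\eta\|\tilde h_i-h_i'\|_2$. Summing the squares proves the bound on $m$.

Next, apply Lemma~\ref{lem:spinodal}(b) with $v=\tilde h_i$ and $k=\bar h_i$ outside
$\mathcal A_i$, and use $|D_i|\le|\bar h_i|$ on $\mathcal A_i$. This gives
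$\tau\|D_i\|_2\le(1-\eps/2+\tau\sqrt\kappa)|\bar h_i|$. Since $\|R\|\le\sqrt\tau$,
\[
 \|RD\|_2\le(1-\eps/2+o(1))\,|\bar w| .
\]
The two identities in \eqref{eq:identities} now give the bounds on $\bar w$ and on
$\tilde\theta$.

Finally, $\rho$ and $\tilde\rho$ have the same differential entropy, and $\psi$ is
convex. Thus
\[
 \KL(\rho|\mu)-\KL(\tilde\rho|\mu)=\E[V(w)-V(\tilde w)]
 \le\tfrac12|\bar w|^2-\ip{\bar w}{Rm}\le5I/\eps^2 .\qedhere
\]
\end{proof}

Let $S=\{i:|\bar h_i|>\delta L\}$ be the set of sites with a large mean field. By the
proposition,
\begin{equation}\label{eq:S}
 |S|\le\frac{\tau|\bar w|^2}{\delta^2L^2}\le\frac{CI}{\delta^2}.
\end{equation}
If $i\notin S$, then outside $\mathcal A_i$ the segment from $\tilde h_i$ to $h_i$ lies in
$\{|v|_\infty\le2\delta L\}$, where $\|\Gamma(v)-\Gamma(0)\|\le(q^{4\delta}-1)/q$.

\subsection{Fluctuations of the score}\label{sec:fluct}

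We first bound fourth moments of the score along a limited number of directions.

\begin{lemma}\label{lem:four}
Let $(\xi_k)$ be a finite family in $\cH^n$ with $\sum_k\xi_k\xi_k'\preceq\tau\,\Id$, and
let $T=\sum_k|\xi_k|^2$. If $\Theta$ is either $\theta-\E\theta$ or
$\tilde\theta-\E\tilde\theta$, then
\[
 \sum_k\|\ip{\xi_k}{\Theta}\|_4^2\le CK^2\big(T+T^{3/4}(qI)^{1/4}\big).
\]
\end{lemma}

\begin{proof}
The variable $\ip\xi\Theta+\partial_\xi U$ is a centered, $K|\xi|$-Lipschitz function of
$w$. By \eqref{eq:AS}, it therefore suffices to bound $\sum_k\|\partial_{\xi_k}U\|_4^2$.

Let $J_\xi=\E|\nabla\partial_\xi U|^2$. Let $f$ be $\partial_\xi U$ truncated to the
interval $[-r,r]$. Then
\[
 \E f^4\le\E[f^3\partial_\xi U]=3\,\E[f^2\partial_\xi f]\le3\|f\|_4^2\,|\xi|\sqrt{J_\xi}.
\]
Letting $r\to\infty$ gives $\|\partial_\xi U\|_4^2\le3|\xi|\sqrt{J_\xi}$.

To bound $J_\xi$, take the $\xi$ component of the first equation in \eqref{eq:EL} and test
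it against $\partial_\xi U$. This gives $J_\xi-\gamma\E\partial_\xi^2U=\E\partial_\xi^2Q$.
We have
\[
 \partial_\xi^2Q=|\nabla^2V\xi|^2-\gamma\,\partial_\xi^2V
 +(\nabla V\cdot\nabla-\Delta)\,\partial_\xi^2V .
\]
After an integration by parts, the last term has mean
$\E\ip{\theta}{\nabla\partial_\xi^2V}$. By the Lipschitz bound on $\Gamma$, this is at most
$\sum_ja_j|(R\xi)_j|^2$, where $a_j=\|(R\theta)_j\|_2$. Hence
$J_\xi\le|\xi|\sqrt{J_\xi}+2K^2|\xi|^2+\sum_ja_j|(R\xi)_j|^2$, and so
\[
 J_\xi\le5K^2|\xi|^2+2\sum_ja_j|(R\xi)_j|^2 .
\]
Put $n_j=\sum_k|(R\xi_k)_j|^2=\sum_{k,\ell}\ip{\xi_k}{Re_{j\ell}}^2$. Then
$n_j\le q\tau^2$, $\sum_jn_j\le\tau T$ and $\sum_ja_j^2\le\tau I$. It follows that
$\sum_ja_jn_j\le\tau^2\sqrt{qTI}$. By the Cauchy--Schwarz inequality,
\[
 \sum_k\|\partial_{\xi_k}U\|_4^2\le3\sqrt T\,\big(5K^2T+2\tau^2\sqrt{qTI}\big)^{1/2},
\]
which proves the lemma.
\end{proof}

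\begin{proposition}\label{prop:fluct}
In Case 1, $\|\tilde\theta\|_2^2=o(I)$. In Case 2, there is an $\cH^n$-valued function
$\tilde\omega$ of $\tilde w$ such that
\[
 \|R\tilde\theta-\tilde\omega\|_2^2\le q^{-2+o(1)}I,\qquad
 \sum_{i=1}^n\|\tilde\omega_i\|_4^2\le q^{1+o(1)}I .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: an energy estimate.} Let $\Pi$ be an orthogonal projection of $\cH^n$, to be
chosen later, and set
\[
 Y=(\Id-\Pi)(\theta-\bar\theta),\qquad \zeta=RY,\qquad \omega=R\Pi(\theta-\bar\theta).
\]
Then $R\theta=\zeta+\omega+R\bar\theta$. Testing the second equation in \eqref{eq:EL}
against $Y$ gives
\begin{equation}\label{eq:energy}
 \|\nabla Y\|_2^2+(1-\gamma)\|Y\|_2^2=\sum_{i=1}^n\E\ip{\zeta_i}{\Gamma(h_i)(R\theta)_i},
\end{equation}
where $\nabla Y$ is measured in the Hilbert--Schmidt norm.

Let $M=\log(1/\kappa)$, so that $\E\exp(M1_{\mathcal A_i})\le2$ by \eqref{eq:rare}. The
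variational formula for entropy and the log-Sobolev inequality \emph{for $\rho$} give, for
every $g\in H^1(\rho)$,
\[
 \E[g^21_{\mathcal A_i}]\le\frac{\Ent(g^2)+\E g^2}{M}
 \le\frac1M\Big(\frac2\gamma\E|\nabla g|^2+\E g^2\Big).
\]
Apply this to each coordinate of $\zeta$. Since $\tau/M\to0$, $\tau\eta\to0$ and
$\tau/q\le1-\eps$, we obtain
\begin{align*}
 \sum_{i\notin S}\E\ip{\zeta_i}{\Gamma(h_i)\zeta_i}
 &\le\Big(\frac1q+\eta\Big)\|\zeta\|_2^2+\sum_i\E[|\zeta_i|^21_{\mathcal A_i}]\\
 &\le(1-\eps+o(1))\|Y\|_2^2+o(1)\|\nabla Y\|_2^2 .
\end{align*}
Since $\E\zeta_i=0$, for $i\notin S$ we also have
\[
 \E\ip{\zeta_i}{\Gamma(h_i)(R\bar\theta)_i}
 =\E\ip{\zeta_i}{(\Gamma(h_i)-\Gamma(0))(R\bar\theta)_i}
 \le\eta\,\|\zeta_i\|_2\,|(R\bar\theta)_i| .
\]
Inserting these two bounds in \eqref{eq:energy} yields
\begin{equation}\label{eq:key}
 \frac\eps2\|Y\|_2^2\le\sqrt\tau\,\|Y\|_2
 \Big[\Big(\sum_{i\notin S}\|\Gamma(h_i)\omega_i\|_2^2\Big)^{1/2}+\eta\sqrt{\tau I}\Big]
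 +\sqrt{\tau I}\,\Big(\sum_{i\in S}\|\zeta_i\|_2^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: Case 1.} Take $\Pi=0$, so that $\omega=0$. Apply Lemma~\ref{lem:four} to the
vectors $Re_{i\ell}$ with $i\in S$ and $\ell\in[q]$. By \eqref{eq:S} and $b=\delta^4L$, we
have $T\le qb|S|=o(I)$. Hence $\sum_{i\in S}\|\zeta_i\|_2^2=o(I)$. As $\|Y\|_2\le\sqrt I$,
the estimate \eqref{eq:key} gives $\|\theta-\bar\theta\|_2^2=o(I)$.

By \eqref{eq:Gamma}, each coordinate of $D_i$ is a $\sqrt b\,|\bar h_i|$-Lipschitz function
of $w$. So $\|D-\E D\|_2^2\le Cqb|\bar h|^2=o(I)$ by \eqref{eq:AS}. The claim now follows
from \eqref{eq:identities} and Proposition~\ref{prop:mean}.

\emph{Step 3: Case 2.} Let $\Pi$ project onto the span of the vectors $Re_{i\ell}$ with
$i\in S$ and $\ell\in[q]$. Then $\zeta_i=0$ for $i\in S$. Define
$\tilde\omega=R\Pi(\tilde\theta-\E\tilde\theta)$. Apply Lemma~\ref{lem:four} to the vectors
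$\Pi Re_{i\ell}$ with $i\in[n]$ and $\ell\in[q]$. Here
$T=\operatorname{tr}(\Pi B\Pi)\le\tau q|S|\le q^{1+o(1)}I$, so
\[
 \sum_i\|\omega_i\|_4^2+\sum_i\|\tilde\omega_i\|_4^2\le q^{1+o(1)}I .
\]
For $i\notin S$ we have
$\|\Gamma(h_i)\omega_i\|_2\le(1/q+\eta)\|\omega_i\|_2+\kappa^{1/4}\|\omega_i\|_4$. Moreover,
$\|\omega\|_2^2\le\tau I$, and $\kappa$ decays faster than any power of $q$. Thus
\eqref{eq:key} gives $\|Y\|_2\le q^{-1+o(1)}\sqrt I$.

By \eqref{eq:identities},
\[
 R\tilde\theta-\tilde\omega=RY+R(\Id-\Pi)R(D-\E D)-Bm .
\]
The operator $(\Id-\Pi)R$ annihilates the blocks indexed by $S$, and
$\|D_i\|_2\le(1/q+\eta)|\bar h_i|$ for $i\notin S$. By Proposition~\ref{prop:mean}, each of
the three terms therefore has $L^2$ norm at most $q^{-1+o(1)}\sqrt I$.
\end{proof}

\subsection{The entropy of the centered measure}\label{sec:entropy}

\begin{proposition}\label{prop:entropy}
We have $\KL(\tilde\rho|\mu)\le\frac12\|\tilde\theta\|_2^2+o(I)$.
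\end{proposition}

\begin{proof}
In Case 1, this follows from $\LSI(\gamma/32)$ and Proposition~\ref{prop:fluct}. We turn to
Case 2.

\emph{Step 1: half an iteration of the AG sampler.} Given $\tilde w$, draw independent spins
$X_i\sim p(\tilde h_i)$, and let $y=y(X)$. Let $f=d\tilde\rho/d\mu$ and
$F(x)=\E f(Ry(x)+G)$. Then $X$ has law $F\pi$. Given $X=x$, the vector $\tilde w$ has density
$f/F(x)$ with respect to the Gaussian law of $Ry(x)+G$. The chain rule and the Gaussian
log-Sobolev inequality give
\[
 \KL(\tilde\rho|\mu)\le\Ent_\pi F+\tfrac12\|\tilde\theta\|_2^2 .
\]
Let $\mathcal E_i=\E_\pi\Ent(F\mid X_{-i})$. Lemma~\ref{lem:transfer}, applied with
$\LSI(\gamma/32)$, gives $\Ent_\pi F\le CK\sum_i\mathcal E_i$. So it suffices to prove
\begin{equation}\label{eq:goal}
 \sum_{i=1}^n\mathcal E_i\le q^{-1/2+o(1)}I .
\end{equation}

\emph{Step 2: a bound at one site.} Let $g_i=\sum_{j\ne i}B_{ij}y_j$, so that the conditional
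law of the $i$th spin under $\pi$ is $p(g_i)$. Put $v=R\tilde\theta$. We claim that
\begin{equation}\label{eq:site}
 \mathcal E_i\le2e^{2b}\,
 \E\Big[\big(|p(g_i)|_\infty+|p(\tilde h_i)|_\infty\big)|v_i|^2\Big].
\end{equation}
Fix $x$, and let $x'$ be obtained from it by changing the $i$th spin to $\ell$. Let
$\xi=Ry(x')-Ry(x)$ and $r=|\xi|$, so that $r^2\le2b$. If $r=0$, then $F(x')=F(x)$. Otherwise,
condition on $X=x$ and set $Z=\ip{\xi}{\tilde w-Ry(x)}/r$. Then
$F(x')/F(x)=\E[e^{rZ-r^2/2}\mid X=x]$.

By Jensen's inequality, the Fisher information of $Z$ relative to $N(0,1)$ is at most
$s^2/r^2$, where $s^2=\E[(v_{i\ell}-v_{ix_i})^2\mid X=x]$. By \eqref{eq:OV}, we can couple $Z$
with $Z_0\sim N(0,1)$ so that $\|Z-Z_0\|_2\le s/r$. Jensen's inequality for the probability
density $e^{rZ_0-r^2/2}$, whose $L^2$ norm is $e^{r^2/2}$, now gives
\[
 \log\frac{F(x')}{F(x)}\ge r\,\E\big[e^{rZ_0-r^2/2}(Z-Z_0)\big]\ge-e^{b}s .
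\]
For a probability vector $(p_\ell)$ and positive numbers $(F_\ell)$, we have
\[
 \Ent_pF\le\operatorname{Cov}_p(F,\log F)
 =\sum_{k,\ell}p_kp_\ell(F_k-F_\ell)_+\log\frac{F_k}{F_\ell}
 \le\sum_{k,\ell}p_kF_k\,p_\ell\Big(\log\frac{F_k}{F_\ell}\Big)_+^2 .
\]
Together, the last two displays show that
$\mathcal E_i\le e^{2b}\,\E\sum_\ell p_\ell(g_i)(v_{i\ell}-v_{iX_i})^2$. Since $X_i$ has law
$p(\tilde h_i)$ given $\tilde w$, this implies \eqref{eq:site}.

\emph{Step 3: the fields $g_i$.} For fixed $i$ and $\ell$, let
\[
 M_1=\E[g_{i\ell}\mid\tilde w]=\sum_{j\ne i}B_{ij}\phi_\ell(\tilde h_j),\qquad
 M_2=\sum_jB_{ij}^2\,|p(\tilde h_j)|_\infty .
\]
Then $|\nabla M_1|^2\le\tau M_2$ and $\Var(g_{i\ell}\mid\tilde w)\le M_2$. Since
$\sum_jB_{ij}^2\le\tau^2$, the bounds \eqref{eq:Gamma}, \eqref{eq:rare} and \eqref{eq:AS} give,
uniformly in $i$ and $\ell$,
\begin{equation}\label{eq:M}
 \|M_2\|_{20}\le\tau^2(q^{\delta-1}+\kappa^{1/20})\le q^{-1+o(1)},\qquad
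 \|M_1-\E M_1\|_{20}\le q^{-1/2+o(1)} .
\end{equation}
Note also that $\E g_i=(Bm)_i-B_{ii}m_i$ and $|m_i|\le1$.

Let $S'=\{i:|(Bm)_i|>1\}$. For $i\in S'$ we use the trivial bound
$\KL(\cdot|p(g_i))\le L+2|g_i|$. By \eqref{eq:M}, we have
$\sum_\ell\Var(g_{i\ell})\le q^{o(1)}$, and hence $\mathcal E_i\le q^{o(1)}|(Bm)_i|^2$. By
Proposition~\ref{prop:mean},
\begin{equation}\label{eq:Sprime}
 \sum_{i\in S'}\mathcal E_i\le q^{o(1)}|Bm|^2\le q^{-2+o(1)}I .
\end{equation}

Now let $i\notin S'$. By \eqref{eq:M} and Markov's inequality, we have $M_1\le b+2$ and
$M_2\le q^{-1/2}$ except with probability $q^{-10+o(1)}$. Since $B$ is positive semidefinite,
$|B_{ij}|\le b$. On the event just described, the conditional independence of the spins gives
\[
 \E[e^{20g_{i\ell}}\mid\tilde w]\le\exp\big(20M_1+200e^{20b}M_2\big)\le q^{o(1)} .
\]
Thus $\Prob(g_{i\ell}>L/2)\le q^{-10+o(1)}$, and the event
$\mathcal B_i=\mathcal A_i\cup\{\max_\ell g_{i\ell}>L/2\}$ has probability at most $q^{-8}$.
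Outside $\mathcal B_i$, both $|p(g_i)|_\infty$ and $|p(\tilde h_i)|_\infty$ are at most
$q^{-1/2}$. By \eqref{eq:site} and Propositions~\ref{prop:mean} and~\ref{prop:fluct},
\[
 \sum_{i\notin S'}\mathcal E_i
 \le8e^{2b}\Big(q^{-1/2}\|v\|_2^2+\|v-\tilde\omega\|_2^2
 +q^{-4}\sum_i\|\tilde\omega_i\|_4^2\Big)\le q^{-1/2+o(1)}I .
\]
Together with \eqref{eq:Sprime}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:lsi}}\label{sec:end}

Propositions~\ref{prop:mean} and~\ref{prop:entropy} give
\[
 \KL(\rho|\mu)\le\Big(5+\frac{25}2\Big)\frac I{\eps^2}+o(I)\le\frac{18}{\eps^2}I .
\]
Hence $2\gamma\,\KL(\rho|\mu)\le0.9\,I$, which contradicts Lemma~\ref{lem:extremal}(a). This
proves Proposition~\ref{prop:boot}.

Now fix $B$ satisfying \eqref{eq:cond}. For $s\in[0,1]$, the matrix $s^2B$ also satisfies
\eqref{eq:cond}, and its potential $V_s$ has gradient $w-sR\phi(sRw)$. For $v\in\cH$,
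\[
 |\Gamma(v)v|\le2\sum_\ell p_\ell(v)\big(\max_kv_k-v_\ell\big)
 \le2\sum_\ell p_\ell(v)\log\frac1{p_\ell(v)}\le2L .
\]
Consequently, $\mathrm{Lip}(V_s-V_{s'})\le|s-s'|\sqrt{\tau n}\,(1+2L)$. Divide $[0,1]$ into
finitely many intervals on which this bound is at most $\sqrt\gamma/3$. At $s=0$ the measure is
standard Gaussian, and so it satisfies $\LSI(\gamma)$. If $\LSI(\gamma)$ holds at the left end of
an interval, then Lemma~\ref{lem:perturb} gives $\LSI(\gamma/32)$ at the right end, and
Proposition~\ref{prop:boot} improves this to $\LSI(\gamma)$. By induction, $\mu_B$ satisfies
$\LSI(\gamma)$. \qed

\section{Discussion}

Without an external field, the auxiliary Gaussian variable of a Potts model satisfies a
dimension-free log-Sobolev inequality well beyond the range in which it is log-concave.
Log-concavity asks $\tau\phi$ to contract every pair of points. Our proof needs contraction only
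when one of the two points is near the origin, and this is the condition that defines the
spinodal point.

Two questions remain open. The first is whether the condition on the diagonal in \eqref{eq:cond}
can be dropped, so that $\beta(\lambda_{\max}-\lambda_{\min})<\beta_u(q)$ alone implies fast
mixing. We use that condition mainly to make the events $\mathcal A_i$ rare enough to outweigh
the negative curvature, and we have not computed $c(\eps)$. The second is to find the constant in
front of $\log q$ at which fast mixing ends in the SK model.

\appendix
\section{Missing proofs in Section \ref{sec:proof2}}\label{app}

\subsection{Proof of Lemma \ref{lem:spinodal}}

(a) By concavity, $\log(1+(q-1)s)\ge sL$, so $\beta_u\ge L$. Taking $s\to0$ in
\eqref{eq:betau} gives $\beta_u\le q$. Taking $s=1/2$ gives $\beta_u\le2\log(q+1)\le4L$. Taking
$s=1-1/L$ for large $q$ gives $\beta_u\le(1+o(1))L$.

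(b) We first show that every positive probability vector $r$ satisfies
\begin{equation}\label{eq:sym}
 \sum_\ell f(r_\ell)\ge\beta_u|r-u|^2,\qquad\text{where }f(a)=(a-1/q)\log a .
\end{equation}
Minimize the left side for a fixed value of $|r-u|>0$. Since $f(0+)=\infty$, there is a minimizer
with positive entries $r_1\ge\dots\ge r_q$. At this point $f'(r_\ell)=a_0+a_1r_\ell$ for some
Lagrange multipliers $a_0,a_1$. The function $f'$ is strictly concave, because
$f'''(a)=-a^{-2}-2/(qa^3)$. Hence the $r_\ell$ take exactly two values, and $f''(r_1)<a_1$. If
$r_1=r_2$, this violates the second-order condition in the tangent direction $e_1-e_2$. So
$r=u+s(e_1-u)$ for some $s\in(0,1)$, and for such $r$ the inequality \eqref{eq:sym} is the
definition \eqref{eq:betau}. For $r=p(k)$, the left side of \eqref{eq:sym} equals
$\ip{k}{\phi(k)}$. We conclude that $|\phi(k)|\le|k|/\beta_u$.

Let $\delta_1=\eps/8$ and $|v|_\infty\le\delta_1L$. If $|k|\le(1-2\delta_1)L$, then
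$\|\Gamma\|\le q^{-\delta_1}$ on the segment from $v$ to $v+k$, by \eqref{eq:Gamma}. For larger
$k$ we use $|p(v+k)-p(v)|^2\le1+|p(v)|_\infty\le1+q^{\delta_1-1}$. By part (a), as $q\to\infty$,
\[
 \frac{\tau|\phi(v+k)-\phi(v)|}{|k|}
 \le\max\Big\{4Lq^{-\delta_1},\ \frac{(1-\eps)(1+o(1))}{1-\eps/4}\Big\}.
\]
This is at most $1-\eps/2$ for $q\ge q_0(\eps)$. For $q<q_0$, the Lipschitz bound on $\Gamma$
gives
\[
 \tau|\phi(v+k)-\phi(v)|\le\tau|\phi(k)|+\tau|v||k|\le(1-\eps+\tau|v|)\,|k| .
\]
It remains to choose $\delta_0\le\delta_1$ with $\delta_0\,q_0^{3/2}\log q_0\le\eps/2$. \qed

\subsection{Proof of Lemma \ref{lem:extremal}}

The existence argument is the direct method, as in \citet{Rot81}. Let $N=n(q-1)$ and
$\Sigma=\{\Phi\in H^1(dw):|w|\Phi\in L^2(dw)\}$. For $\Phi\in\Sigma$ with $\int\Phi^2=1$ and
$\rho=\Phi^2dw$, an integration by parts gives
\[
 \tfrac12I(\rho|\mu)-\gamma\,\KL(\rho|\mu)=\mathcal J(\Phi)-\gamma\log\int e^{-V},\qquad
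 \mathcal J(\Phi)=\int\big(2|\nabla\Phi|^2+Q\Phi^2-\gamma\Phi^2\log\Phi^2\big).
\]
By \eqref{eq:V}, we have $Q=\frac{1-\gamma}2|w|^2+O(1+|w|)$, with constants that may now depend on
the instance. Also, $\Phi^2(\log\Phi^2)_+=O(|\Phi|^{2+1/N})$, and the integral of
$|\Phi|^{2+1/N}$ is $O(\|\nabla\Phi\|_{L^2}^{1/2})$ by the Gagliardo--Nirenberg inequality. So a
minimizing sequence is bounded in $\Sigma$. A subsequence converges weakly in $\Sigma$, strongly in
$L^2\cap L^{2+1/N}$, and almost everywhere. Along it, $\int\Phi^2(\log\Phi^2)_+$ converges, and the
remaining terms of $\mathcal J$ are lower semicontinuous. Hence there is a minimizer, which we may
take to be nonnegative. Since $\LSI(\gamma)$ fails, its deficit $\frac12I-\gamma\KL$ is negative.
In particular $\rho\ne\mu$, and (a) follows.

The minimizer is a weak solution of
\begin{equation}\label{eq:nls}
 -2\Delta\Phi+Q\Phi-\gamma\Phi\log\Phi^2=\lambda_0\Phi
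\end{equation}
for some $\lambda_0\in\mathbb R$. The nonlinearity is subcritical, so $\Phi\in C^2$ by elliptic
regularity. The strong maximum principle of \citet{Vaz} states that a nonnegative solution of
$\Delta\Phi\le f(\Phi)$ on a connected domain is positive or identically zero, provided that $f$ is
continuous and nondecreasing, $f(0)=0$, and $\int_{0+}(sf(s))^{-1/2}ds=\infty$. On each ball, this
applies with $f(s)$ a multiple of $s\log(1/s)$ near zero. So $\Phi$ is positive, and therefore
smooth. Substituting $\Phi=e^{-U/2}$ in \eqref{eq:nls} gives (c).

Finally, let $g\in C_c^\infty$ with $\E_\rho g^2=1$. Testing \eqref{eq:nls} against $g^2\Phi$ gives
\[
 \mathcal J(g\Phi)=\lambda_0+2\,\E_\rho|\nabla g|^2-\gamma\Ent_\rho(g^2).
\]
Letting $g$ tend to one along normalized cutoffs shows that $\mathcal J(\Phi)=\lambda_0$. The
inequality $\mathcal J(g\Phi)\ge\mathcal J(\Phi)$ is then exactly (b). \qed

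\subsection{Proof of Lemma \ref{lem:perturb}}

This is a quantitative case of the perturbation theorem of \citet{AShi}. Let $a=\mathrm{Lip}(f)$.
Since $\E_\nu e^f=1$, two applications of \eqref{eq:herbst} give $\log\E_\nu e^{-f}\le a^2/\gamma$.
For any probability measure $\sigma$, the variational formula for entropy then yields
\[
 \KL(\sigma|\nu')=\KL(\sigma|\nu)-\E_\sigma f\le2\,\KL(\sigma|\nu)+\frac{a^2}\gamma
 \le\frac{2I(\sigma|\nu')+3a^2}{\gamma}.
\]
That is, $\Ent(g^2)\le(8/\gamma)\E|\nabla g|^2+\frac13\E g^2$ under $\nu'$.

If $g$ vanishes on a set of measure at least $1/2$, then
$\Ent(g^2)\ge(\log2)\E g^2\ge\frac23\E g^2$. Applying this to the positive and negative parts of $g$
minus its median gives $\Var g\le(24/\gamma)\E|\nabla g|^2$. Rothaus's lemma
\citep[Lemma 5.1.4]{BGL} states that $\Ent(g^2)\le\Ent((g-\E g)^2)+2\Var g$. Therefore
\[
 \Ent(g^2)\le\Big(8+\frac73\cdot24\Big)\frac1\gamma\,\E|\nabla g|^2=\frac{64}\gamma\,\E|\nabla g|^2,
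\]
which is $\LSI(\gamma/32)$. \qed

\begin{thebibliography}{99}

\bibitem[Aida and Shigekawa(1994)]{AShi}
S.~Aida and I.~Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory.
\emph{J. Funct. Anal.}, 126, 1994.

\bibitem[Aida and Stroock(1994)]{AStr}
S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev
inequalities. \emph{Math. Res. Lett.}, 1, 1994.

\bibitem[Anantharam et~al.(2013)]{AGKN}
V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair. On maximal correlation, hypercontractivity, and
the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

\bibitem[Anari et~al.(2022)]{AJKPV}
N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of
down-up random walks. In \emph{STOC}, 2022.

\bibitem[Anari et~al.(2024)]{AKV}
N.~Anari, F.~Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. In
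\emph{STOC}, 2024.

\bibitem[Bakry et~al.(2014)]{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}.
Springer, 2014.

\bibitem[Bauerschmidt and Bodineau(2019)]{BB}
R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems.
\emph{J. Funct. Anal.}, 276, 2019.

\bibitem[Bauerschmidt et~al.(2025)]{BBD}
R.~Bauerschmidt, T.~Bodineau, and B.~Dagallier. A criterion on the free energy for log-Sobolev
inequalities in mean-field particle systems. arXiv:2503.24372, 2025.

\bibitem[Blanca et~al.(2026)]{BGPZ}
A.~Blanca, R.~Gheissari, H.~Park, and X.~Zhang. Rapid mixing of Potts Glauber dynamics throughout
uniqueness. arXiv:2610.42059, 2026.

\bibitem[Bordewich et~al.(2016)]{BGP}
M.~Bordewich, C.~Greenhill, and V.~Patel. Mixing of the Glauber dynamics for the ferromagnetic Potts
model. \emph{Random Structures Algorithms}, 48, 2016.

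\bibitem[Chen and Eldan(2022)]{CE}
Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains.
arXiv:2203.04163, 2022.

\bibitem[Cuff et~al.(2012)]{Cuff}
P.~Cuff, J.~Ding, O.~Louidor, E.~Lubetzky, Y.~Peres, and A.~Sly. Glauber dynamics for the mean-field
Potts model. \emph{J. Stat. Phys.}, 149, 2012.

\bibitem[Eldan et~al.(2022)]{EKZ}
R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in
high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.

\bibitem[Kim(2026)]{Kim}
H.~Kim. Color symmetry in the Potts spin glass at high temperature. arXiv:2603.01435, 2026.

\bibitem[Levin and Peres(2017)]{LP}
D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. AMS, second edition, 2017.

\bibitem[Margossian et~al.(2021)]{MZM}
C.~C. Margossian, C.~Zhong, and S.~Mukherjee. Efficient sampling for Ising and Potts models using
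auxiliary Gaussian variables. arXiv:2110.10801, first version 2021.

\bibitem[Martens and Sutskever(2010)]{MS}
J.~Martens and I.~Sutskever. Parallelizable sampling of Markov random fields. In \emph{AISTATS}, 2010.

\bibitem[Mourrat(2024)]{Mourrat}
J.-C. Mourrat. Color symmetry breaking in the Potts spin glass. Preprint, 2024.

\bibitem[Otto and Villani(2000)]{OV}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic
Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem[Rothaus(1981)]{Rot81}
O.~S. Rothaus. Logarithmic Sobolev inequalities and the spectrum of Schr\"odinger operators.
\emph{J. Funct. Anal.}, 42, 1981.

\bibitem[Rothaus(1986)]{Rot86}
O.~S. Rothaus. Hypercontractivity and the Bakry--Emery criterion for compact Lie groups.
\emph{J. Funct. Anal.}, 65, 1986.

\bibitem[V\'azquez(1984)]{Vaz}
J.~L. V\'azquez. A strong maximum principle for some quasilinear elliptic equations.
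\emph{Appl. Math. Optim.}, 12, 1984.

\end{thebibliography}

\end{document}
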